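# On the Correctness and the Worst-Case Cost of the Shuffled Cyclic Monte Carlo Method

Claude

*Autonomous unpublished manuscript*

The shuffled cyclic method is studied for $N$ particles whose perturbation rules need only satisfy detailed balance. If the random method is ergodic, shuffled averages converge to the correct values from almost every start, provided that the steps of each cycle receive binomial weights; equal weights can fail. Up to additive terms, the equilibrium variance of these averages is at most $a_N\sim\sqrt{N/\pi}$ times the asymptotic variance of the random method. If every particle has mean rejection probability at least $\rho>0$, the corresponding factor for the relaxation time is at most $c_N/\rho$, where $c_N\sim\sqrt{2N/\pi}$. Both constants are best possible for every $N\ge2$. They can be replaced by $8\Delta+2$ when each rule commutes with all but $\Delta$ of the others.

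## 1. INTRODUCTION

This paper concerns the shuffled cyclic method of Mezei [1], which perturbs each of $N$ particles once per cycle, in an order drawn afresh for every cycle. Theorem 1 of [1] states that this method is ergodic whenever the random method is. Ergodicity there means that any configuration can be reached from any other, possibly in the middle of a cycle.

That property does not ensure that the computed averages are correct, as an example in Section 2 shows, and it gives no information on their cost. We settle both points for perturbation rules in detailed balance: (a) Under the sole hypothesis that the random method is ergodic, binomially weighted averages are correct from almost every start, and their equilibrium variance obeys a bound with the optimal factor $a_N\sim\sqrt{N/\pi}$. (b) Conserved parities are the only further obstruction to ergodicity of the chain observed at the ends of the cycles. (c) If all mean rejection probabilities are at least $\rho>0$, the relaxation time of this chain obeys a bound with the factor $c_N/\rho$, where $c_N\sim\sqrt{2N/\pi}$ is optimal.

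For a fixed order, Metropolis cycles need not be ergodic [2], and Brügge, Fischer and Igel [3] repair this for binary variables by changing the acceptance rule. Gaitonde and Mossel [4] showed that, for heat-bath rules, a fixed order costs at most a factor of order $N^2$ in the inverse spectral gap, counted in perturbations. The closest results for more general rules are those of Kwon, Jones and Qin [5] and Kwon [6]. They assume that each rule lies within operator distance $\lambda_0<1$ of the heat-bath rule, and [6] bounds the loss by $8N^2/(1-\lambda_0)$. Averaging over orders carries this bound over to the shuffled method. The assumption fails, however, for Metropolis spin flips as soon as one flip leaves the energy unchanged. In optimization, Li and Sun [7] proved that shuffled coordinate descent on smooth strongly convex functions has the same order of worst-case complexity as random selection. All of [4–7] use a definite decrease produced by each single update. The rules considered here may be isometries, which produce no decrease at all.

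Section 2 sets up the methods, Section 3 treats ergodicity, and Section 4 compares efficiencies and constructs a worst case. Section 5 discusses the scope of the results. Following [1], a perturbation is an attempted move. Time is counted in cycles of $N$ perturbations for both methods.

## 2. THE DESCRIPTION OF THE METHODS

Let $\mu$ be the equilibrium distribution, on a standard Borel space, and let $N\ge2$. A perturbation of particle $j$ is a Markov kernel $P_j$ in detailed balance with $\mu$. Thus $P_j$ is a self-adjoint contraction of the real space $L^2=L^2(\mu)$. It preserves the constants and the subspace $L^2_0$ of functions of mean zero.

Let $r_j(x)$ be the probability of rejection at $x$, and put $\rho_j=\int r_j\,d\mu$. We use only that $P_j(x,\cdot)\ge r_j(x)\delta_x$, and $r_j$ is allowed to vanish.

One step of the random method has kernel $I-H/N$, where

$$H=\sum_{j=1}^N(I-P_j).$$

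The method is called ergodic if $H$ is injective on $L^2_0$. On a countable space with $\mu$ positive everywhere, this is the accessibility property of [1]. The relaxation time $\tau_R$ is the reciprocal of the bottom of the spectrum of $H$ on $L^2_0$. For an ergodic method in equilibrium and $f\in L^2_0$, $n$ times the variance of the average of $f$ over $nN$ steps tends to [8]

$$\sigma_R^2(f)=2\langle f,H^{-1}f\rangle-\|f\|^2/N. \tag{1}$$

The inverse is understood through the spectral theorem, and the value may be infinite.

For $A\subseteq[N]=\{1,\dots,N\}$, let $M_A$ be the mean of the $|A|!$ products that contain each $P_j$, $j\in A$, once, with $M_\emptyset=I$. Reversing the products shows that $M_A$ is self-adjoint. Writing $A+j$ and $A-j$ for the addition and removal of an element, and sorting the products by their first factor, we have

$$|A|\,M_A=\sum_{j\in A}P_jM_{A-j}. \tag{2}$$

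Any $k$ consecutive steps within a shuffled cycle, started in equilibrium, have the kernel $S_k$, the mean of $M_A$ over $|A|=k$. A whole cycle has the kernel $S=M_{[N]}$. Its relaxation time $\tau_S$ is the reciprocal of the bottom of the spectrum of $I-S$ on $L^2_0$. We write $X_{m,k}$ for the configuration after $k$ steps of cycle $m\ge0$, so that $X_{m,N}=X_{m+1,0}$.

Consider now $N\ge3$ spins $s_j=\pm1$ at infinite temperature, the system quoted in [1] against the cyclic method. Every flip is accepted, and the shuffled method visits every configuration. But $s_1s_2$ returns to its initial value after each cycle, and it has the opposite sign only between the flips of spins 1 and 2. These flips are on average $(N+1)/3$ steps apart. The average of $s_1s_2$ over all steps therefore tends to $\pm(N-2)/(3N)$, while the correct value is 0.

To remove this error we keep the simulation as it is and change the average to

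$$\bar Y_n(f)=\frac1n\sum_{m=0}^{n-1}Y_m,\qquad Y_m=\sum_{k=0}^Nb_kf(X_{m,k}),\qquad b_k=2^{-N}\binom Nk. \tag{3}$$

No other weights with $b_k=b_{N-k}$ can work for all systems. Indeed, in the example the limiting average gives mass $(b_k+b_{N-k})/2$ to the configurations that differ from the initial one in $k$ spins. The operator associated with (3) is

$$K=\sum_kb_kS_k=2^{-N}\sum_AM_A.$$

The two constants of the paper are

$$a_N=\frac N{4^{N-1}}\binom{2N-2}{N-1},\qquad c_N=\frac N{2^{N-1}}\binom{N-1}{\lfloor(N-1)/2\rfloor}.$$

If $\beta_k=2^{1-N}\binom{N-1}k$, then $a_N=N\sum_k\beta_k^2$ and $c_N=N\max_k\beta_k$. Hence $a_N\le c_N\le N$. Stirling's formula gives $a_N\sim\sqrt{N/\pi}$ and $c_N\sim\sqrt{2N/\pi}$.

## 3. THE ERGODICITY OF THE SHUFFLED CYCLIC METHOD

The proofs rest on an exact expression for the decrease of the squared norm in one cycle. Telescoping of squared norms along a fixed order is used in [4–6], and a recursion over subsets like (2) is used in [7]. Here we telescope the norms of the *averaged* products. This records a decrease even when every $P_j$ is an isometry.

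Fix $g\in L^2$, and put $g_A=M_Ag$ and $D=\|g\|^2-\|Sg\|^2$. For $j\notin A$ define

$$d_j(A)=\|g_A\|^2+\|g_{A+j}\|^2-2\langle P_jg_A,g_{A+j}\rangle.$$

This is nonnegative because $P_j$ is a contraction. Further, let

$$d(t)=\sum_j\sum_{A\not\ni j}t^{|A|}(1-t)^{N-1-|A|}d_j(A),\qquad w_k=\int_0^1t^k(1-t)^{N-1-k}dt=\frac1{N\binom{N-1}k}.$$

The $w_k$ are the weights of the Shapley value [9], written in the integral form of Owen [10].

**LEMMA 1.** *The mean $e_k$ of $\|g_A\|^2$ over $|A|=k$ is nonincreasing in $k$, and*

$$D=\sum_j\sum_{A\not\ni j}w_{|A|}d_j(A)=\int_0^1d(t)\,dt. \tag{4}$$

*Proof.* There are exactly $1/w_k$ pairs $(A,j)$ with $|A|=k$ and $j\notin A$. For a fixed set $C=A+j$, the mean of $P_jg_{C-j}$ over $j\in C$ is $g_C$, by (2). The mean of $d_j(A)$ over all these pairs is therefore $e_k+e_{k+1}-2e_{k+1}=e_k-e_{k+1}$. Summing over $k$ gives (4). ∎

For $B\subseteq[N]$ introduce

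$$H_B=\sum_{j\notin B}(I-P_j)+\sum_{j\in B}(I+P_j),\qquad K_B=2^{-N}\sum_A(-1)^{|A\cap B|}M_A.$$

Each $H_B$ is a sum of nonnegative operators. We have $H_\emptyset=H$ and $K_\emptyset=K$, and all these operators preserve $L^2_0$.

**LEMMA 2.** *For every $g\in L^2$,*

$$\sum_B\langle K_Bg,H_BK_Bg\rangle=\tfrac12d(\tfrac12)\le\frac{c_N}2D, \tag{5}$$

$$\langle Kg,HKg\rangle\le\frac{a_N}2D, \tag{6}$$

$$g=\sum_BK_Bg,\qquad\langle g,Sg\rangle=\sum_B(-1)^{|B|}\|K_Bg\|^2,\qquad\|Sg\|^2\le\sum_B\|K_Bg\|^2. \tag{7}$$

*Proof.* The vectors $K_Bg$ are the Fourier–Walsh coefficients of the map $A\mapsto g_A$ (see [11]). Let $A\oplus j$ be $A$ with the membership of $j$ reversed. The map $A\mapsto g_{A\oplus j}$ has the coefficients $-K_Bg$ for $j\in B$ and $K_Bg$ for $j\notin B$. By Parseval's identity, the left side of (5) equals

$$2^{-N}\sum_j\sum_A\langle g_A,g_A-P_jg_{A\oplus j}\rangle=2^{-N}\sum_j\sum_{A\not\ni j}d_j(A)=\tfrac12d(\tfrac12).$$

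Since $2^{1-N}\le c_Nw_k$ for all $k$, the inequality in (5) follows from (4).

For (6), fix $j$, and for $A\not\ni j$ put $z_A=g_A+g_{A+j}$ and $y_A=g_A-g_{A+j}$. Then $Kg=2^{-N}\sum_{A\not\ni j}z_A$, and

$$2d_j(A)=\langle z_A,(I-P_j)z_A\rangle+\langle y_A,(I+P_j)y_A\rangle\ge\langle z_A,(I-P_j)z_A\rangle.$$

Also,

$$\sum_{A\not\ni j}\frac1{w_{|A|}}=N\sum_k\binom{N-1}k^2=4^{N-1}a_N. \tag{8}$$

The triangle inequality for the seminorm defined by $I-P_j$, followed by the Cauchy–Schwarz inequality, gives

$$\langle Kg,(I-P_j)Kg\rangle\le4^{-N}\cdot4^{N-1}a_N\sum_{A\not\ni j}2w_{|A|}d_j(A).$$

Summation over $j$ and (4) prove (6).

The first formula in (7) is Fourier inversion at $A=\emptyset$. For the second, note that $S$ is the mean of $M_AM_{A^c}$ over the sets $A$ of any fixed size. Hence $\langle g,Sg\rangle=2^{-N}\sum_A\langle g_A,g_{A^c}\rangle$. The map $A\mapsto g_{A^c}$ has the coefficients $(-1)^{|B|}K_Bg$, and Parseval's identity applies again. Finally, $\sum_B\|K_Bg\|^2=\sum_kb_ke_k\ge e_N=\|Sg\|^2$. ∎

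We can now strengthen the theorem of [1] without adding to its hypothesis.

**THEOREM 1.** *Suppose that the random method is ergodic.*

*(a) Let $\kappa$ be independent of the simulation, with the binomial distribution $(b_k)$. If the initial distribution has a density with respect to $\mu$, the distribution of $X_{n,\kappa}$ tends to $\mu$ in total variation.*

*(b) For every $f\in L^1(\mu)$ and $\mu$-almost every start, $\bar Y_n(f)\to\int f\,d\mu$ with probability one.*

*Proof.* If $g\in L^2_0$ and $S^2g=g$, then $D=0$. By (6), $HKg=0$, and so $Kg=0$. If instead $g$ is orthogonal to the kernel of $I-S^2$, then $S^ng\to0$ by the spectral theorem. Consequently

$$KS^ng\to0\qquad\text{for every }g\in L^2_0. \tag{9}$$

For an initial density $p$, the density of $X_{n,\kappa}$ is $KS^np$. Thus (9) proves (a) for $p\in L^2$. The general case follows by approximation, since $KS^n$ contracts $L^1$.

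For (b), start in equilibrium and take $f\in L^2_0$. The conditional mean of $Y_m$ given $X_{m,0}$ is $Kf(X_{m,0})$. Since $S_{N-k}$ is self-adjoint and $b_k=b_{N-k}$, the conditional mean of $Y_0$ given $X_{1,0}$ is $Kf(X_{1,0})$. The Markov property at the ends of the cycles then gives

$$\operatorname{Cov}(Y_0,Y_m)=\langle Kf,S^{m-1}Kf\rangle,\qquad m\ge1. \tag{10}$$

By (9) these covariances tend to zero, so $\bar Y_n(f)\to0$ in mean square. As $E|\bar Y_n(f)|\le\|f\|_{L^1}$, approximation yields $\bar Y_n(f)\to\int f\,d\mu$ in mean for every $f\in L^1$. The sequence $(Y_m)$ is stationary, so Birkhoff's theorem makes the convergence almost sure. Conditioning on the start completes the proof. ∎

On a countable space with $\mu$ positive everywhere, (a) implies that every configuration can be reached from every other, which is the conclusion of [1]. The next theorem describes the chain at the ends of the cycles and shows when the weights can be dispensed with.

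**THEOREM 2.** *(a) The kernel of $I-S$ is the sum of the kernels of $H_B$ over even $|B|$. The kernel of $I+S$ is the sum over odd $|B|$.*

*(b) Suppose that the random method is ergodic and that at most one $\rho_j$ is zero. Then $I-S$ is injective on $L^2_0$, and Theorem 1(b) also holds with equal weights.*

*Proof.* If $H_Bv=0$, then $P_jv=-v$ for $j\in B$ and $P_jv=v$ otherwise. Hence $Sv=(-1)^{|B|}v$. Conversely, if $Sg=\pm g$, then $D=0$, and (5) gives $H_BK_Bg=0$ for every $B$. In the expansion $g=\sum_BK_Bg$, the terms of the wrong parity belong to the opposite eigenvalue, so their sum vanishes. This proves (a).

For (b) we use the familiar comparison of $v$ with $|v|$, a discrete form of Kato's inequality. We have

$$\langle v,(I\pm P_k)v\rangle=\tfrac12\iint(v(x)\pm v(y))^2\,\mu(dx)P_k(x,dy),$$

and the integrand is at least $(|v(x)|-|v(y)|)^2$. With the plus sign, a rejection contributes $4v(x)^2$ to the former expression and nothing to the latter. Therefore

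$$\langle v,H_Bv\rangle\ge\langle|v|,H|v|\rangle+2\int r_jv^2\,d\mu\qquad(j\in B). \tag{11}$$

A nonempty set $B$ of even size contains some $j$ with $\rho_j>0$. If $H_Bv=0$, then (11) shows that $|v|$ is constant and that the constant is zero. By (a), only constants are fixed by $S$.

For $f\in L^2_0$ and a fixed $k$, the equilibrium covariance of $f(X_{0,k})$ and $f(X_{m,k})$, $m\ge1$, is $\langle S_{N-k}f,S^{m-1}S_kf\rangle$. Its Cesàro mean tends to zero by the mean ergodic theorem. The argument for Theorem 1(b) now applies to each $k$ separately. ∎

Thus, when the random method is ergodic, $S$ fails to be ergodic exactly when there is a conserved parity. By this we mean a function with values $\pm1$ that almost surely changes sign at each perturbation of a particle in some nonempty even set $B$, and at no other perturbation. The function $s_1s_2$ of Section 2 is an example.

## 4. COMPARISON WITH THE RANDOM METHOD

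We first compare variances and then relaxation times. A bound for short-range interactions follows, and the last subsection shows that $a_N$ and $c_N$ cannot be lowered.

### 4.1. The Variance of the Averages

**THEOREM 3.** *Suppose that the random method is ergodic, and start the shuffled method in equilibrium. For every $f\in L^2_0$ and every $n\ge1$,*

$$n\operatorname{Var}\bar Y_n(f)\le a_N\,\sigma_R^2(f)+2\|f\|^2. \tag{12}$$

*Proof.* We may assume that $Q=\langle f,H^{-1}f\rangle$ is finite. Put $h=Kf$, and let $\nu$ be the spectral measure of $S$ at $h$. For $\varepsilon>0$ let $g=(I-S^2+\varepsilon I)^{-1}h$ and $J=\langle h,g\rangle$. Then $D=\langle g,(I-S^2)g\rangle\le J$. By the Cauchy–Schwarz inequality and (6),

$$J^2=\langle f,Kg\rangle^2\le Q\,\langle Kg,HKg\rangle\le\frac{a_N}2QJ.$$

Letting $\varepsilon\downarrow0$ gives $\int(1-x^2)^{-1}\nu(dx)\le a_NQ/2$.

Since $Y_0$ is a convex combination of variables with variance $\|f\|^2$, its variance is at most $\|f\|^2$. Using (10), we obtain

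$$n\operatorname{Var}\bar Y_n(f)\le\|f\|^2+2\int\frac{\nu(dx)}{1-|x|}\le\|f\|^2+4\int\frac{\nu(dx)}{1-x^2}\le\|f\|^2+2a_NQ.$$

By (1), the last expression equals $a_N\sigma_R^2(f)+(1+a_N/N)\|f\|^2$. As $a_N\le N$, this proves (12). ∎

Neither a spectral gap nor the occurrence of rejections is needed for this bound.

### 4.2. The Relaxation Time

Let $\gamma_B$ be the bottom of the spectrum of $H_B$ on $L^2_0$, so that $\gamma_\emptyset=1/\tau_R$. Let $\gamma_e$ be the minimum of $\gamma_B$ over even $|B|$, and $\gamma_*$ the minimum over all $B$. Write $\|S\|_0$ for the norm of $S$ on $L^2_0$.

**THEOREM 4.** *(a) For arbitrary rules in detailed balance,*

$$\tau_S\le1+\frac{c_N}{\gamma_e},\qquad\|S\|_0^2\le\Big(1+\frac{2\gamma_*}{c_N}\Big)^{-1}. \tag{13}$$

*Conversely, $\tau_S=\infty$ if $\gamma_e=0$, and $\|S\|_0=1$ if $\gamma_*=0$.*

*(b) If $\tau_R<\infty$ and $\rho=\min_j\rho_j>0$, then $\gamma_*\ge\rho/(\tau_R+\frac12)$. In particular,*

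$$\tau_S\le1+\frac{c_N}\rho\Big(\tau_R+\frac12\Big). \tag{14}$$

*Proof.* Take $g\in L^2_0$ and put $\mathcal E=\langle g,(I-S)g\rangle$. Since $1-x^2\le2(1-x)$, we have $D\le2\mathcal E$. If $\gamma_e>0$, then (7) and (5) give

$$\|g\|^2-\mathcal E=\langle g,Sg\rangle\le\sum_{|B|\text{ even}}\|K_Bg\|^2\le\frac{c_ND}{2\gamma_e}\le\frac{c_N}{\gamma_e}\mathcal E.$$

This is the first inequality in (13). The second follows from

$$\gamma_*\|Sg\|^2\le\gamma_*\sum_B\|K_Bg\|^2\le\frac{c_N}2\big(\|g\|^2-\|Sg\|^2\big).$$

For the converse, let $T_j=-P_j$ for $j\in B$ and $T_j=P_j$ otherwise. Telescoping each product and using $(I-T_j)^2\le2(I-T_j)$, we find

$$\|v-(-1)^{|B|}Sv\|\le\sum_j\|(I-T_j)v\|\le\big(2N\langle v,H_Bv\rangle\big)^{1/2}.$$

If $\gamma_B=0$, then $(-1)^{|B|}$ therefore lies in the spectrum of $S$ on $L^2_0$.

For (b), write $\gamma=1/\tau_R$. The asserted bound is clear for $B=\emptyset$. Otherwise choose $j\in B$, and put

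$$\lambda=\frac{2\rho_j\gamma}{\gamma+2}<\gamma,\qquad W=\gamma-\lambda+2r_j>0.$$

By convexity and $0\le r_j\le1$,

$$\int\frac{d\mu}W\le\frac{1-\rho_j}{\gamma-\lambda}+\frac{\rho_j}{\gamma+2-\lambda}\le\frac1\gamma.$$

The last step is equivalent to $\lambda(\gamma+2-\lambda)\le2\rho_j\gamma$, which holds by the choice of $\lambda$. The Cauchy–Schwarz inequality now gives $\gamma(\int|v|\,d\mu)^2\le\int Wv^2\,d\mu$. Together with (11), this yields

$$\langle v,H_Bv\rangle\ge\gamma\|v\|^2-\gamma\Big(\int|v|\,d\mu\Big)^2+2\int r_jv^2\,d\mu\ge\lambda\|v\|^2.$$

Since $\lambda=\rho_j/(\tau_R+\frac12)$, the proof is complete. ∎

Only the equilibrium means of the rejection probabilities enter (14). There may be many configurations at which rejection is impossible.

Part (a) also covers the setting of [5, 6]. Their assumption implies $I+P_j\ge(1-\lambda_0)I$, so $\gamma_B\ge1-\lambda_0$ for nonempty $B$. Hence

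$$\tau_S\le1+c_N\max\{\tau_R,(1-\lambda_0)^{-1}\}.$$

For the shuffled order, this replaces their factor of order $N^2$ by one of order $\sqrt N$.

### 4.3. Short-Range Interactions

In a lattice system with local single-site rules, the perturbations of two sites that do not interact commute. If each site interacts with a bounded number of others, the loss is bounded independently of $N$.

**THEOREM 5.** *If each $P_j$ commutes with all but at most $\Delta$ of the others, then Theorems 3 and 4 hold with $8\Delta+2$ in place of $a_N$ and $c_N$.*

*Proof.* It suffices to show that

$$d(\tfrac12)\le(8\Delta+2)D. \tag{15}$$

Indeed, (15) gives (5) with the new constant, and (6) follows by retaining only the term $B=\emptyset$. The proofs of Theorems 3 and 4 then apply. The former also used $a_N\le N$, but if $8\Delta+2>N$ the new variance bound is already implied by (12).

Write $j\sim k$ if $P_j$ and $P_k$ do not commute. Put

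$$u_j(A)=P_jg_A-g_{A+j},\qquad R_j=(I-P_j^2)^{1/2}.$$

The pair $(u_j(A),R_jg_A)\in L^2\oplus L^2$ has squared norm $d_j(A)$. The map $v\mapsto(P_jv,R_jv)$ is an isometry.

Fix $j$ and a set $C\not\ni j$. Let $G=\{k\in C:k\sim j\}$ and $F=C\setminus G$. Apply (2) to $C$ and to $C+j$, and rewrite the terms with $k\in G$ by means of $u_k$. The result is

$$|F|\,g_C=\sum_{k\in F}P_kg_{C-k}+\sum_{k\in G}u_k(C-k),$$

$$(|F|+1)\,g_{C+j}=P_jg_C+\sum_{k\in F}P_kg_{C-k+j}+\sum_{k\in G}u_k(C-k+j).$$

For $k\in F$, the operator $P_k$ commutes with $P_j$ and $R_j$. It follows that

$$(|F|+1)\,u_j(C)=\sum_{k\in F}P_ku_j(C-k)+\sum_{k\in G}\big[P_ju_k(C-k)-u_k(C-k+j)\big],$$

$$|F|\,R_jg_C=\sum_{k\in F}P_kR_jg_{C-k}+\sum_{k\in G}R_ju_k(C-k).$$

Take the inner products of these equations with $u_j(C)$ and $R_jg_C$, respectively, and add. Discard the extra term $\|u_j(C)\|^2$ on the left, and use $2|\langle y,z\rangle|\le\|y\|^2+\|z\|^2$ on the right. This gives

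$$2|F|\,d_j(C)\le\sum_{k\in F}\big[d_j(C)+d_j(C-k)\big]+\sum_{k\in G}\big[2d_j(C)+d_k(C-k)+d_k(C-k+j)\big].$$

For $k\in G$ we have trivially $d_j(C)-d_j(C-k)\le d_j(C)$. Therefore

$$\sum_{k\in C}\big[d_j(C)-d_j(C-k)\big]\le\sum_{k\in G}\big[3d_j(C)+d_k(C-k)+d_k(C-k+j)\big]. \tag{16}$$

Now let $C$ contain each element of $[N]-j$ independently with probability $t\le\frac12$. Take expectations in (16) and sum over $j$. By the Margulis–Russo differentiation formula [11], the left side becomes $t\,d'(t)$. The terms $3d_j(C)$ contribute at most $3\Delta d(t)$.

For an ordered pair $j\sim k$, the other two terms contribute

$$t\,E\big[d_k(A)+d_k(A+j)\big]\le E\big[(1-t)d_k(A)+t\,d_k(A+j)\big],$$

where $A$ is the corresponding random subset of $[N]-j-k$. The right side is the $k$th summand of $d(t)$, and each $k$ occurs in at most $\Delta$ pairs. Thus $t\,d'(t)\le4\Delta d(t)$ for $0<t\le\frac12$.

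Consequently $t^{-4\Delta}d(t)$ is nonincreasing on this interval, and $d(t)\ge(2t)^{4\Delta}d(\frac12)$. Integration over $(0,\frac12)$ and (4) give (15). ∎

### 4.4. A Worst-Case Example

Call weights symmetric if they are nonnegative, sum to one, and satisfy $b_k=b_{N-k}$. For such weights in (3), write $\sigma_S^2(f)$ for the limit of $n\operatorname{Var}\bar Y_n(f)$ in equilibrium. The ordinary average over all steps is covered, since it differs only in two end terms from the average with weights $(\frac1{2N},\frac1N,\dots,\frac1N,\frac1{2N})$.

**THEOREM 6.** *Let $N\ge2$ and $0<\rho<1$, and put $p=(1-\rho)2^{2-N}$. There is a sequence of finite Metropolis systems with a common distribution $\mu$, and there is a function $f\in L^2_0$, with the following properties. In each system the random method is ergodic and $\min_j\rho_j=\rho$. Along the sequence, $\tau_R\to\infty$ and $\sigma_R^2(f)\to\infty$, and for any fixed symmetric weights*

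$$\liminf\frac{\sigma_S^2(f)}{\sigma_R^2(f)}\ge a_N,\qquad\liminf\frac{\tau_S}{\tau_R}\ge(1-p)\frac{c_N}\rho. \tag{17}$$

*Proof.* Let $\ell=N-1$. Particles $1,\dots,\ell$ are spins, and perturbing one of them proposes its flip. Particle $N$ has the states $0,1,\dots,q$, and perturbing it proposes one of its other $q$ states uniformly.

The configurations of finite energy are of two kinds. When particle $N$ is in state 0 the spins are arbitrary, and we identify the configuration with the set $A\subseteq[\ell]$ of up spins. There is one further configuration $*$, in which particle $N$ is in state 1 and all spins are down. The energies are chosen so that $\mu(A)=(1-\rho)2^{-\ell}$ and $\mu(*)=\rho$.

A spin flip is rejected exactly at $*$, and particle $N$ is rejected with probability at least $1-1/q$. Thus $\min_j\rho_j=\rho$ for large $q$. The only move of particle $N$ is between $\emptyset$ and $*$, so the random method is ergodic and

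$$\langle g,(I-P_N)g\rangle=\phi\,(g(\emptyset)-g(*))^2,\qquad\phi=\min\{\mu(\emptyset),\rho\}/q.$$

We let $q\to\infty$, so that $\phi\to0$.

Let $f$ equal $\rho$ on the sets $A$ and $\rho-1$ at $*$. Then $f\in L^2_0$ and $\|f\|^2=\rho(1-\rho)$. At $\phi=0$ the kernel of $H$ on $L^2_0$ is spanned by $f$. Moreover, $H$ is affine in $\phi$, and $\langle f,Hf\rangle=\phi$. First-order perturbation of this simple eigenvalue gives

$$\tau_R\sim\frac{\rho(1-\rho)}\phi,\qquad\sigma_R^2(f)\sim\frac{2\rho^2(1-\rho)^2}\phi. \tag{18}$$

The kernels $P_1,\dots,P_\ell$ are commuting involutions. The set of spins perturbed before particle $N$ equals $A$ with probability $w_{|A|}$. Writing $A'=[\ell]\setminus A$, we therefore have

$$S=\sum_{A\subseteq[\ell]}w_{|A|}M_AP_NM_{A'}.$$

Suppose that $g(A)=g(A')$ for all $A$. Then $M_{A'}g=M_Ag$, and this function takes the value $g(A)$ at $\emptyset$ and $g(*)$ at $*$. Hence

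$$\langle g,(I-S)g\rangle=\phi\sum_{A\subseteq[\ell]}w_{|A|}\,(g(A)-g(*))^2. \tag{19}$$

First let $g$ be the indicator of a pair $\{A_0,A_0'\}$ with $|A_0|=\lfloor\ell/2\rfloor$. Its variance is $p(1-p)$, and (19) equals $2\phi\,2^{-\ell}/c_N$. Thus $\tau_S\ge(1-\rho)(1-p)c_N/\phi$. With (18), this proves the second inequality in (17).

Next let $g(A)=1/w_{|A|}$ and $g(*)=0$. By (8) and (19),

$$\langle g,(I-S)g\rangle=\phi\,4^\ell a_N,\qquad\langle f,g\rangle=\rho(1-\rho)2^\ell a_N.$$

For the given weights put $h=\sum_kb_kS_kf$. Formula (10) holds with $h$ in place of $Kf$, since its proof used only the symmetry of the weights. Theorem 4 gives $\|S\|_0<1$, so

$$\sigma_S^2(f)=\operatorname{Var}Y_0+2\langle h,(I-S)^{-1}h\rangle\ge\frac{2\langle h,g\rangle^2}{\langle g,(I-S)g\rangle}.$$

At $\phi=0$ every $P_j$ fixes $f$, so $h\to f$ as $\phi\to0$. The right side is therefore asymptotic to $2\rho^2(1-\rho)^2a_N/\phi$. Comparison with (18) completes the proof. ∎

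It follows that $a_N$ cannot be lowered in (12), even if the coefficient of $\|f\|^2$ is increased or other symmetric weights are used. Letting $\rho\to1$ shows that $c_N$ cannot be lowered in (14), nor therefore in the first inequality of (13). For each fixed $\rho$, the coefficient $c_N/\rho$ in (14) is optimal up to the factor $1-p$, which tends to one exponentially fast in $N$.

## 5. DISCUSSION

Ergodicity of the random method is enough to make the shuffled cyclic method correct, from almost every start, if the averages are formed with binomial weights. If all particles but one are rejected with positive mean probability, ordinary averages are correct as well. In equilibrium, and up to the stated additive terms, the worst loss in variance for the binomial averages is exactly $a_N$. When all mean rejection probabilities are at least $\rho>0$, the loss in relaxation time is at most $c_N/\rho$.

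The origin of the square root is visible in Lemma 2. A shuffled cycle gives equal weight to every size of the set of particles already perturbed. Under the random method, the set of particles perturbed an odd number of times approaches the uniform distribution (up to the parity of its size), and its size then lies within a distance of order $\sqrt N$ from $N/2$. The example of Section 4.4 places the only exit from a trap where this difference matters most.

That example is artificial, and it does not suggest that a typical fluid suffers such a loss; the simulation in [1] found no significant difference in accuracy. Nor do we claim that the bounds are optimal within narrower classes, such as heat-bath rules. Finally, the dependence on $\Delta$ in Theorem 5 is not determined. Theorem 6 with $N=\Delta+1$ shows that a factor of order $\sqrt\Delta$ is necessary, whereas the upper bound proved here is linear in $\Delta$.

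## REFERENCES

1. M. MEZEI, *J. Comput. Phys.* **39** (1981), 128.
2. R. FRIEDBERG AND J. E. CAMERON, *J. Chem. Phys.* **52** (1970), 6049.
3. K. BRÜGGE, A. FISCHER AND C. IGEL, "On the convergence of the Metropolis algorithm with fixed-order updates for multivariate binary probability distributions," arXiv:2006.14999, 2020.
4. J. GAITONDE AND E. MOSSEL, "Comparison theorems for the mixing times of systematic and random scan dynamics," arXiv:2410.11136, 2024.
5. Y. KWON, G. JONES AND Q. QIN, "Solidarity of spectral gaps for component-wise Markov chains," arXiv:2604.23229, 2026.
6. Y. KWON, "Cost comparisons for random and deterministic scans in component-wise Markov chains," arXiv:2610.01121, 2026.
7. X. LI AND R. SUN, "Tight complexity of randomly permuted coordinate descent," arXiv:2612.09654, 2026.
8. C. KIPNIS AND S. R. S. VARADHAN, *Comm. Math. Phys.* **104** (1986), 1.
9. L. S. SHAPLEY, in "Contributions to the Theory of Games II" (H. W. Kuhn and A. W. Tucker, Eds.), pp. 307–317, Princeton Univ. Press, Princeton, 1953.
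10. G. OWEN, *Management Sci.* **18** (1972), P64.
11. R. O'DONNELL, "Analysis of Boolean Functions," Cambridge Univ. Press, Cambridge, 2014.
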